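# A lower bound on the size of asymptotic-preserving neural networks for gray radiative transfer equations with anisotropic inflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the micro-macro asymptotic-preserving neural network (APNN) method for the nonlinear gray radiative transfer equations (GRTEs) does not in general preserve the diffusion limit at fixed network size. The setting is a slab with constant opacity, a loss with exact integrals, and trial temperatures in a fixed positive range. Take any fixed architecture with activations such as tanh, sigmoid, softplus or ReLU, and allow arbitrary weights. As the Knudsen number $\epsilon$ tends to zero, the loss has a floor proportional to the squared distance of the inflow data from isotropic data, and we determine the sharp constant. If $\epsilon\to0$ first and the size then grows, minimizers over tanh networks converge to the diffusion solution whose boundary value is the half-range mean of the inflow, instead of Chandrasekhar's value. A fixed finite set of labeled data does not change this. Up to a constant factor, exactly one angular weight in the boundary loss gives the correct limit for all data. The floor disappears with $O(\log^3(1/\epsilon))$ tanh neurons, while ReLU networks need at least order $\log(1/\epsilon)$ neurons to pass below it.

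## 1. Introduction

The GRTEs model the exchange of energy between photons and a material. In an optically thick medium their solution approaches that of a nonlinear diffusion equation. A numerical method is asymptotic preserving (AP) if it captures this limit with a discretization that is independent of $\epsilon$ [2].

Anisotropic inflow is a classical test of this property. It creates a boundary layer of width $\epsilon$, which supplies the diffusion equation with the mean of the inflow against Chandrasekhar's weight $\mu H(\mu)$ [3]. A mesh-based scheme that leaves the layer unresolved replaces this weight by another one, as shown by Larsen and Morel [4] and by Guermond and Kanschat [5].

Jin, Ma and Wu [6] call a neural network method AP if its loss tends to a loss for the limit equation. Among the benefits they list a number of neurons and layers that does not depend on $\epsilon$. Li, Jiang, Sun, Xu and Zhou [1] constructed such a loss for the GRTEs, added labeled data (MD-APNNs), and bounded the error by $C(\epsilon)$ times the loss. They left boundary layers for future work. For linear transport, bounds uniform in $\epsilon$ were proved by Lu, Wang and Xu [7] and by Bai, Chen and Wu [8]. In [7] training was seen to stall for anisotropic inflow, and a separately computed layer corrector was introduced.

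These results do not tell us whether a network of fixed size can have small loss uniformly in $\epsilon$. The mesh-based reasoning does not apply, since the single neuron $\tanh(x/\epsilon)$ already has a layer of the right width. Moreover, a fixed architecture with unbounded weights has limits that are not networks [9, 10], and a lower bound must exclude all of them.

In this work we prove that, for anisotropic inflow, the loss of [1] cannot be made small at fixed size, and we identify what the minimizers compute. To our knowledge, no lower bound on the size of an APNN was known. A bounded loss forces the rescaled layer to converge to an exact solution of the Milne problem. Limits of networks of fixed size are definable from the real exponential function, and we prove that every such Milne solution is constant.

The definability of networks has been used for other purposes [11, 12]. Our algebraic step adapts the proofs by Risch [13] and Rosenlicht [14] that implicitly elementary integrals are elementary, using the differential forms of Ax [15]. Related undefinability results for special functions are in [16, 17].

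Section 2 recalls the model and its limit, and Section 3 defines the loss and the network classes. The results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the appendices contain the proofs.

## 2. The GRTEs and their diffusion limit

### 2.1. The gray radiative transfer equations

Let $\tau=(0,t_f)$, $D=(0,1)$, $Q=\tau\times D$ and $\mu\in(-1,1)$. Write
$$\langle f\rangle=\tfrac12\int_{-1}^1f\,d\mu,\qquad f^\circ=f-\langle f\rangle,\qquad B(T)=\tfrac12acT^4 .$$
We identify the inflow boundary with $\Gamma_-=\tau\times\{0,1\}\times(0,1)$ and set $\gamma I(t,0,\mu)=I(t,0,\mu)$ and $\gamma I(t,1,\mu)=I(t,1,-\mu)$. For positive constants $a,c,C_v,\sigma$, the equations are
$$
\begin{cases}
\dfrac{\epsilon^2}{c}\partial_tI+\epsilon\mu\partial_xI=\sigma(B(T)-I),\\[4pt]
\epsilon^2C_v\partial_tT=2\sigma(\langle I\rangle-B(T)),\\[2pt]
\gamma I=I_B,\qquad I|_{t=0}=B(T_0),\qquad T|_{t=0}=T_0 .
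\end{cases}\tag{2.1}
$$

**Assumption 2.1.** Fix $0<T_{\min}<T_-<T_+<T_{\max}$. The data are measurable and independent of $\epsilon$, with $T_-\le T_0\le T_+$ and $B(T_-)\le I_B\le B(T_+)$.

The system preserves order and has constant equilibria, so its unique mild solution $(I_\epsilon^*,T_\epsilon^*)$ obeys the same bounds. Unlabeled norms and inner products below are those of $L^2$. Constants implied by $\lesssim$ are independent of $\epsilon\le1$.

### 2.2. The Milne problem

The boundary layer is governed by
$$\mu\partial_\xi F+F=\langle F\rangle\quad(\xi>0),\qquad F(0,\mu)=\varphi(\mu)\quad(\mu>0).\tag{2.2}$$
We use the following classical facts [3, 18]. For each $\varphi\in L^2((0,1),\mu\,d\mu)$ there is a unique solution $F=\mathcal M\varphi$ that differs from a constant by an element of $L^2(\mathbb R_+\times(-1,1))$. The constant is
$$m_H\varphi=\frac{\sqrt3}{2}\int_0^1\mu H(\mu)\varphi(\mu)\,d\mu ,$$
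where $H$ is Chandrasekhar's function, $1\le H\le3$ and $m_H1=1$. Furthermore,
$$\|F-m_H\varphi\|+\|F(0,\cdot)\|_{L^2(|\mu|d\mu)}\lesssim\|\varphi\|_{L^2(\mu d\mu)} .$$

### 2.3. The diffusion limit

Put $\mathcal E(T)=B(T)/c+C_vT/2$. Given $\beta$ on $\tau\times\{0,1\}$, consider
$$\partial_t\mathcal E(T)=\frac1{3\sigma}\partial_x^2B(T),\qquad B(T)|_{x=0,1}=\beta,\qquad T|_{t=0}=T_0 .\tag{2.3}$$

**Proposition 2.1.** *For measurable $\beta$ with values in $[B(T_-),B(T_+)]$, problem (2.3) has a unique weak solution $T[\beta]$ with values in $[T_{\min},T_{\max}]$. The map $\beta\mapsto T[\beta]$ is injective. As $\epsilon\to0$,*
$$T_\epsilon^*\to T^H:=T[m_HI_B]\quad\text{in }L^2(Q).$$

This is the classical equilibrium diffusion limit [19]. Appendix A gives the weak formulation and a proof under our assumptions.

## 3. Asymptotic-preserving neural networks

### 3.1. The micro-macro loss

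For a trial triple $U=(\rho(t,x),g(t,x,\mu),T(t,x))$, put $I=\rho+\epsilon g$. With reference opacity $\sigma_0=1$, as in the experiments of [1], the residuals are
$$
\begin{aligned}
r_1&=\tfrac1c\partial_t\rho+\langle\mu\partial_xg\rangle+\tfrac12C_v\partial_tT,\\
r_2&=\tfrac{\epsilon^2}c\partial_tg+\epsilon\mu\partial_xg-\epsilon\langle\mu\partial_xg\rangle+\mu\partial_x\rho+\sigma g,\\
r_3&=\epsilon^2C_v\partial_tT-2\sigma(\rho-B(T)),\qquad r_4=\langle g\rangle .
\end{aligned}
$$
The loss is $L^\epsilon=L^\epsilon_{\rm in}+L^\epsilon_b$, where
$$
\begin{aligned}
L^\epsilon_{\rm in}&=\|r_1\|^2+\|r_2\|^2+\|r_3\|^2+\lambda_3\|r_4\|^2+\lambda_2\big(\|I(0)-B(T_0)\|^2+\|T(0)-T_0\|^2\big),\\
L^\epsilon_b&=\lambda_1\|\gamma I-I_B\|_w^2,\qquad \|f\|_w^2=\int_{\Gamma_-}|f|^2w(\mu).
\end{aligned}
$$
The APNN loss of [1, Section 3.2] has $w=1$. We allow a general angular weight and define
$$m_w\varphi=\frac{\int_0^1w\varphi\,d\mu}{\int_0^1w\,d\mu},\qquad \ell_w=\lambda_1\|I_B-m_wI_B\|_w^2,\qquad T^w=T[m_wI_B].$$
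Thus $\ell_w>0$ unless $I_B$ is independent of $\mu$.

The MD-APNN loss is
$$L^\epsilon_{\rm MD}=L^\epsilon+\frac{\lambda_0}{N_0}\sum_{j=1}^{N_0}|T(t_j,x_j)-T_j^*|^2 .$$
Here the points $(t_j,x_j)$ are fixed and distinct. The labels $T_j^*\in[T_-,T_+]$ may depend on $\epsilon$, so they may be exact.

### 3.2. Networks of fixed size

A set or function is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. A family $\{f(\cdot\,;\theta)\}$ with $\theta\in\mathbb R^k$ is definable if $f$ is definable jointly in all its variables.

**Definition 3.1.** A class $\mathcal N$ of trial triples has *fixed size* if its functions $T(t,x)$ lie in one definable family and its functions $g(t,x,\mu)-g(t,x,\mu')$ lie in another.

Any finite collection of architectures built from tanh, sigmoid, softplus, $e^{-X}$, ReLU and products has fixed size, with all real weights allowed. Stretched inputs such as $x/\epsilon$ are covered, because $\epsilon$ can be treated as a parameter. The hard constraint $g=\tilde g-\langle\tilde g\rangle$ of [6] is also covered. No restriction is placed on the size of $\rho$.

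## 4. The lower bound analysis

**Assumption 4.1.** Trial triples are Lipschitz and satisfy $T_{\min}\le T\le T_{\max}$, the temperature bound assumed in [1]. The numbers $\lambda_1,\lambda_2,\lambda_3>0$ and $\lambda_0\ge0$ and the measurable weight $w$ are independent of $\epsilon$. For some $c_0>0$ we have $c_0\mu\le w(\mu)\le1/c_0$.

Assumptions 2.1 and 4.1 hold throughout. Let $\mathcal N_P$ be the class of trial triples given by tanh networks with linear outputs and at most $P$ hidden neurons in total.

**Theorem 4.1.** *(i) Let $\mathcal N$ have fixed size. Suppose that $\epsilon_n\to0$, $U_n\in\mathcal N$ and $L^{\epsilon_n}(U_n)\to\ell<\infty$. Then*
$$\ell\ge\ell_w,\qquad \limsup_{n\to\infty}\|T_n-T^w\|^2_{L^2(Q)}\le C(\ell-\ell_w),$$
*where $C$ is independent of $\mathcal N$ and of the sequence.*

*(ii) The floor is sharp. For each $\delta>0$ there is $P$ such that*
$$\limsup_{\epsilon\to0}\ \inf_{\mathcal N_P}L^\epsilon_{\rm MD}\le\ell_w+\delta .$$

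**Corollary 4.2.** *Let $U_{P,\epsilon}$ minimize $L^\epsilon$ or $L^\epsilon_{\rm MD}$ over $\mathcal N_P$, up to an error that vanishes as $\epsilon\to0$. Then*
$$\lim_{P\to\infty}\limsup_{\epsilon\to0}\Big|\,\|T_{P,\epsilon}-T_\epsilon^*\|-\|T^w-T^H\|\,\Big|=0 .$$
*The limiting error $\|T^w-T^H\|$ is zero if and only if $m_wI_B=m_HI_B$. It is zero for all data if and only if $w$ is a constant multiple of $\mu H(\mu)$ almost everywhere.*

The obstruction is the following property of the Milne problem.

**Theorem 4.3.** *Let $F=\mathcal M\varphi$. Suppose that, for some $b\in H^1_{\rm loc}(\mathbb R_+)$, the function $F(\xi,\mu)-b(\xi)$ agrees almost everywhere with a definable function. Then $F$ is constant.*

The last theorem concerns the rate at which the size must grow.

**Theorem 4.4.** *(i) For each $\delta>0$ there is $C_\delta$ such that, for all small $\epsilon$, some $U\in\mathcal N_P$ with $P\le C_\delta\log^3(1/\epsilon)$ satisfies $L^\epsilon(U)\le\delta$ and $\|T-T^H\|\le\delta$.*

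*(ii) Let $\epsilon_n\to0$ and let $U_n$ be trial triples. Suppose that $g_n$ is, up to an added function of $(t,x)$, a ReLU network with linear output and hidden widths $m_{n,1},m_{n,2},\dots$ satisfying*
$$\prod_l(m_{n,l}+1)=o(\epsilon_n^{-1/4}).$$
*Then $\liminf L^{\epsilon_n}(U_n)\ge\ell_w$. In particular, staying a fixed amount below $\ell_w$ requires at least $\frac14\log_2(1/\epsilon)-O(1)$ ReLU neurons.*

**Remark 4.1.** The results concern the loss with exact integrals, which is the one in the error estimate of [1]. They make no claim for a fixed angular quadrature, whose Milne problem has elementary nonconstant solutions. Activations that are not definable, such as the sine, are also outside Theorem 4.1.

Theorem 4.3 is proved in Appendix B, Theorem 4.1 and Corollary 4.2 in Appendix C, and Theorem 4.4 in Appendix D.

## 5. An example

Let $I_B=1+\mu$ on both walls and let $B(T_0)=3/2$. Since $m_H\mu=0.7104\ldots$ is Hopf's constant, the true limit has boundary value $1.7104\ldots$, and the slab heats up.

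For the loss of [1] we have $m_wI_B=3/2$, so $T^w\equiv T_0$ and $\ell_w=\lambda_1t_f/6$. The constant triple $(3/2,0,T_0)$ has $L^\epsilon=\ell_w$ for every $\epsilon$. By Theorem 4.1 it is asymptotically a global minimizer in every class of fixed size that contains it. The temperature of every asymptotic minimizer in such a class converges to $T_0$, so optimal training predicts no heating at all.

The table gives the limiting boundary value for several weights.

| $w(\mu)$ | $1$ | $\mu$ | $\mu+\frac32\mu^2$ | $\mu H(\mu)$ |
|---|---|---|---|---|
| $m_wI_B$ | 1.5000 | 1.6667 | 1.7083 | 1.7104 |

The third weight is the one familiar from discontinuous Galerkin schemes [4, 5].

## 6. Conclusion

For anisotropic inflow in a slab, formal convergence of the loss does not make networks of fixed size asymptotic preserving. Their loss has the sharp floor $\ell_w$, and the boundary penalty selects their limit. The correct limit can be recovered by weighting that penalty with $\mu H(\mu)$. The floor itself disappears when the size grows polylogarithmically. For tanh networks we have proved that the required size tends to infinity, but we have no lower bound on its rate.

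## Appendix A. Weak limits and proof of Proposition 2.1

We use a weak formulation with source terms. For all $\chi\in C_c^\infty([0,t_f))$ and $\psi\in V=H^2(D)\cap H_0^1(D)$,
$$
\begin{aligned}
-\int_\tau\chi'(E,\psi)\,dt-\chi(0)(E_0,\psi)=\int_\tau\chi\Big[&\frac{(u,\psi'')+\beta(t,0)\psi'(0)-\beta(t,1)\psi'(1)}{3\sigma}\\&+(q_1,\psi)+(q_2,\psi')\Big]dt .
\end{aligned}\tag{A.1}
$$
A weak solution of (2.3) satisfies (A.1) with $u=B(T)$, $E=\mathcal E(T)$, $E_0=\mathcal E(T_0)$ and $q_1=q_2=0$.

**Lemma A.1.** *Let $T$ have values in $[T_{\min},T_{\max}]$. Suppose that $u=B(T)+q_3$ and $E=u/c+C_vT/2$ satisfy (A.1), with $E_0,\beta,q_1,q_2,q_3$ in $L^2$. If $\tilde T$ satisfies the same hypotheses with data marked by tildes, then*
$$\|T-\tilde T\|\lesssim R:=\|E_0-\tilde E_0\|+\|\beta-\tilde\beta\|+\sum_{i=1}^3\|q_i-\tilde q_i\| .$$

*Proof.* The difference $Z=E-\tilde E$ lies in $L^2(Q)$, and $\partial_tZ\in L^2(\tau;V')$. We may therefore test with $(-\partial_x^2)^{-1}Z\in L^2(\tau;V)$. This gives
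$$\tfrac12\|Z(t_f)\|_{H^{-1}}^2+\frac1{3\sigma}\int_Q(u-\tilde u)Z\lesssim R^2+R\|Z\| .$$
Both $B$ and $\mathcal E$ are increasing and bi-Lipschitz on $[T_{\min},T_{\max}]$. Hence, for some $c_1>0$,
$$(u-\tilde u)Z\ge c_1|T-\tilde T|^2-C|q_3-\tilde q_3|^2,\qquad |Z|\lesssim|T-\tilde T|+|q_3-\tilde q_3| .$$
Young's inequality completes the proof. ∎

For a trial triple put $E=\rho/c+C_vT/2$, and write $f_\chi=\int_\tau\chi f\,dt$.

**Lemma A.2.** *Let $\epsilon_n\to0$, and let $U_n$ be trial triples with bounded loss. Along a subsequence, $I_n\rightharpoonup u(t,x)$ in $L^2$ and $\gamma I_n\rightharpoonup\varphi$ in the space with norm $\|\cdot\|_w$. The functions $T_n$, $B(T_n)$, $r_{i,n}$ and $E_n(0)$ have weak $L^2$ limits $\bar T$, $\bar B$, $\bar r_i$ and $\bar E_0$. Moreover:*

*(a) For every $\chi\in C_c^\infty([0,t_f))$ and $R>0$,*
$$(I_n)_\chi(\epsilon_n\xi/\sigma,\mu)\rightharpoonup\big(\mathcal M\varphi(\cdot,0,\cdot)\big)_\chi\quad\text{in }L^2((0,R)\times(-1,1)).$$
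*The corresponding statement holds at $x=1$.*

*(b) We have $u=\bar B-\bar r_3/(2\sigma)$. Identity (A.1) holds with $E=u/c+C_v\bar T/2$, $E_0=\bar E_0$, $\beta=m_H\varphi$, $q_1=\bar r_1$ and $q_2=\langle\mu\bar r_2\rangle/\sigma$.*

*(c) $\|\bar E_0-\mathcal E(T_0)\|^2+\sum_i\|\bar r_i\|^2\le C\liminf L^{\epsilon_n}_{\rm in}(U_n)$, with $C$ independent of the sequence.*

*The same conclusions hold for the exact solutions, with zero residuals and $\varphi=I_B$.*

*Proof.* We drop the index $n$. The definitions of the residuals give
$$\tfrac{\epsilon^2}c\partial_tI+\epsilon\mu\partial_xI+\sigma I=\sigma B(T)+\epsilon^2r_1+\epsilon r_2-\tfrac12r_3,\tag{A.2}$$
$$\tfrac{\epsilon^2}c\partial_tr_4+\sigma r_4=\langle r_2\rangle,\tag{A.3}$$
$$\epsilon\mu\partial_xI+\sigma I^\circ=\epsilon r_2^\circ+\epsilon^2(r_1-\partial_tW),\qquad W=E+I^\circ/c .\tag{A.4}$$
The exact solution, with $\rho=\langle I\rangle$ and $g=I^\circ/\epsilon$, satisfies these identities weakly with $r_i=0$. This suffices for the argument below.

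Multiply (A.2) by $I$ and integrate. Since $B(T)$ is bounded and $w\ge c_0\mu$, we obtain $\|I\|\lesssim1$. By (A.3),
$$\epsilon^2\|r_4(0)\|^2\le\epsilon^2\big(t_f^{-1}\|r_4\|^2+2\|r_4\|\|\partial_tr_4\|\big)\lesssim\|r_4\|^2+\|r_2\|^2 .$$
Because $\rho=\langle I\rangle-\epsilon r_4$, it follows that $\|E(0)-\mathcal E(T_0)\|^2\le CL^\epsilon_{\rm in}$, and that $W$ and $W(0)$ are bounded in $L^2$. We can now extract the weak limits, and (c) follows by lower semicontinuity.

By (A.4), $F=I_\chi$ solves
$$\epsilon\mu\partial_xF+\sigma F^\circ=\epsilon s_2+\epsilon^2s_1,\qquad s_2=(r_2^\circ)_\chi,\quad s_1=(r_1)_\chi+W_{\chi'}+\chi(0)W(0).\tag{A.5}$$
Here $F,s_1,s_2$ are bounded in $L^2$, and $\langle s_2\rangle=0$. Let $|F|_{\rm in}$ and $|F|_{\rm out}$ be the $L^2(|\mu|d\mu)$ norms of the inflow and outflow traces. Multiplication by $F$ gives
$$\tfrac\epsilon2|F|_{\rm out}^2+\sigma\|F^\circ\|^2\le\tfrac\epsilon2|F|_{\rm in}^2+(\epsilon\|s_2\|+\epsilon^2\|s_1\|)\|F\| .\tag{A.6}$$
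Thus $\|F^\circ\|^2\lesssim\epsilon$, and the weak limit $u$ of $I$ is independent of $\mu$.

The moments $J=\langle\mu F\rangle/\epsilon$ and $\Pi=\langle\mu^2F\rangle$ satisfy
$$\partial_xJ=\langle s_1\rangle,\qquad\partial_x\Pi+\sigma J=\langle\mu s_2\rangle+\epsilon\langle\mu s_1\rangle .\tag{A.7}$$
Testing the second equation with a fixed bump function bounds a weighted mean of $J$. Therefore
$$\|J\|_{H^1}+\|\Pi\|_{H^1}\lesssim\|F\|+\|s_1\|+\|s_2\| .\tag{A.8}$$
We also have the identity
$$F=3\Pi-3\langle\mu^2F^\circ\rangle+F^\circ.\tag{A.9}$$
Hence $3\Pi\to u_\chi$ weakly in $H^1(D)$ and uniformly on $\bar D$.

Now use the variable $\xi=\sigma x/\epsilon$. In this variable $F^\circ$ is bounded in $L^2$, and the right side of (A.5) is $O(\sqrt\epsilon)$ in $L^2$. By (A.9), $F$ is locally bounded in $L^2$, and each of its weak limit points belongs to $u_\chi(0)+L^2$. Such a limit solves (2.2) with inflow $\varphi_\chi(0,\cdot)$, because traces are weakly continuous away from $\mu=0$. Uniqueness for (2.2) gives (a) and $u_\chi(0)=m_H\varphi_\chi(0,\cdot)$. The other wall is treated by the reflection $(x,\mu)\mapsto(1-x,-\mu)$.

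Finally, eliminate $J$ from (A.7), test with $\psi\in V$ and pass to the limit. This gives (A.1). Passing to the limit in the definition of $r_3$ gives $\bar r_3=-2\sigma(u-\bar B)$. ∎

*Proof of Proposition 2.1.* Suppose first that $T_0$ and $B^{-1}(\beta)$ are smooth, have values in $[T_-,T_+]$, and equal $T_-$ near the corners $(0,0)$ and $(0,1)$. Then (2.3) has a solution in $C^\infty(\bar Q)$ with values in $[T_-,T_+]$ [20]. Such data are dense in $L^2$ among the allowed data, so Lemma A.1 gives existence and uniqueness in general. Injectivity follows from (A.1), because $\psi'(0)$ and $\psi'(1)$ are arbitrary.

By Lemma A.2, it remains to show that $T_\epsilon^*$ is precompact in $L^2(Q)$ as $\epsilon\to0$. We use the standard compensated compactness argument, as in [21]. With $S'=B$, the exact solution satisfies
$$\epsilon^2\partial_t\Big(\frac{\langle I^2\rangle}{2c}+\frac{C_v}2S(T)\Big)+\frac\epsilon2\partial_x\langle\mu I^2\rangle+\sigma\langle(I-B(T))^2\rangle=0 .$$
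Test with $\zeta^2$, where $\zeta\in C_c^\infty(Q)$, and use $|\langle\mu I^2\rangle|\lesssim\langle|I-B(T)|\rangle$. This gives $\|\zeta(I-B(T))\|\lesssim\epsilon$. Hence $j=\langle\mu I\rangle/\epsilon$ is bounded in $L^2_{\rm loc}$.

Apply the div-curl lemma to
$$\partial_tE+\partial_xj=0,\qquad\partial_t(\epsilon^2j/c)+\partial_x\langle\mu^2I\rangle=-\sigma j .$$
It shows that the weak limit of $\mathcal E(T)B(T)$ is the product of the weak limits of the two factors. Both factors are strictly increasing in $T$, so the Young measure of $T$ is a point mass almost everywhere. ∎

## Appendix B. Proof of Theorem 4.3

We use three results on the real exponential field.

**(F1)** The structure is o-minimal [22] and has analytic cell decomposition [23]: the domain of a definable function splits into finitely many cells on each of which the function is analytic. A definable set with empty interior has a closure of measure zero.

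**(F2)** Suppose a sequence of compact sets of dimension at most $d$, taken from one bounded definable family, converges in the Hausdorff metric. Then its limit is definable and has dimension at most $d$ [24, 25].

**(F3)** Let $y$ be definable on a nonempty open subset of $\mathbb R^k$. On some open box there are analytic functions $z_1=y,z_2,\dots,z_n$ and real polynomials $\Phi_1,\dots,\Phi_n$ with $\Phi_i(X,e^X,z,e^z)=0$, such that the Jacobian of this system with respect to $z$ does not vanish [22, 26]. Exponentials are taken componentwise.

We also use the following fact on Kähler differentials [14, Proposition 4].

**(R)** Let $k\subset L$ be fields of characteristic zero, let $\kappa_l\in k$ be linearly independent over $\mathbb Q$, and let $v\in L$ and $Y_l\in L^\times$. If $dv=\sum_l\kappa_l\,dY_l/Y_l$ in $\Omega_{L/k}$, then $v$ and all $Y_l$ are algebraic over $k$.

**Lemma B.1.** *Let $y(\xi,p)$ be definable and analytic on an open rectangle, and suppose that $\partial_\xi y+py=f(\xi)$. Then $f$ is an exponential polynomial, that is, a solution of a nontrivial homogeneous linear differential equation with constant coefficients.*

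*Proof.* Apply (F3) and work in the field of meromorphic germs at a point of the resulting box, with the derivation $'=\partial_\xi$. Its field of constants $\mathcal C$ consists of the germs that depend only on $p$. Let $\mathcal R$ be the ring of finite sums $\sum_i\alpha_i(\xi)\beta_i(p)$ of meromorphic germs, and let $k_0$ be its fraction field. For $v\in\mathcal R$, the functions $v(\cdot,p)$ span a space of finite dimension.

*Step 1: if $v\in k_0$ and $v'\in\mathcal Rv+\mathcal R$, then $v\in\mathcal R$.* The nonzero ideal $\mathfrak a=\{b\in\mathcal R:bv\in\mathcal R\}$ is closed under differentiation, since $b'v=(bv)'-bv'$. Choose a nonzero $b=\sum_i\alpha_i\beta_i\in\mathfrak a$ with the fewest terms, and divide it by the unit $\alpha_1$. Then $b'\in\mathfrak a$ has fewer terms, so $b'=0$. Thus $b\in\mathcal C$ is a unit, and $1\in\mathfrak a$.

*Step 2: $\vartheta=e^{p\xi}$ is transcendental over $k_0$.* Otherwise, let $\vartheta^N+\dots+v=0$ be its minimal equation, so that $v\ne0$. Differentiate it and subtract $Np$ times the equation. Minimality gives $v'=Npv$. Hence $v=\beta(p)e^{Np\xi}$, and $v\in\mathcal R$ by Step 1. This contradicts the linear independence of distinct exponentials.

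*Step 3: reduction to Liouville's form.* Put $k=k_0(\vartheta)$, $Z_j=e^{z_j}$ and $L=k(z,Z)$. The system in (F3) has coefficients in $k$. Differentiating it and inverting the Jacobian shows that $L$ is closed under $'$.

In $\Omega_{L/k}$ let $\omega_j=dZ_j/Z_j-dz_j$. Applying $d$ to the system gives
$$\sum_j(\partial_{z_j}\Phi_i+Z_j\partial_{Z_j}\Phi_i)\,dz_j=-\sum_jZ_j\partial_{Z_j}\Phi_i\,\omega_j .$$
The matrix on the left is invertible, so the $\omega_j$ span $\Omega_{L/k}$.

Since $k$ is closed under $'$, there is an additive map $\mathcal D$ on $\Omega_{L/k}$ with $\mathcal D(\alpha\,d\beta)=\alpha'd\beta+\alpha\,d(\beta')$ [14, 15]. It satisfies
$$\mathcal D\omega_j=d(Z_j'/Z_j-z_j')=0,\qquad\mathcal D\,d(\vartheta y)=d(\vartheta f)=0 .$$
Write $d(\vartheta y)=\sum_jc_j\omega_j$ in a basis chosen from the $\omega_j$. Applying $\mathcal D$ shows that $c_j\in\mathcal C\subset k$.

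Write $c_j=\sum_ln_{jl}\kappa_l$, with integers $n_{jl}$ and with $\kappa_l\in\mathcal C$ linearly independent over $\mathbb Q$. Set
$$Y_l=\prod_jZ_j^{n_{jl}},\qquad v=\vartheta y+\sum_jc_jz_j .$$
Then $dv=\sum_l\kappa_l\,dY_l/Y_l$, so $v$ and the $Y_l$ are algebraic over $k$ by (R). Direct differentiation gives
$$\vartheta f=v'-\sum_l\kappa_lY_l'/Y_l .$$
Taking the trace from $k(v,Y)$ to $k$ and dividing by the degree, we get an identity of the same form with $v,Y_l\in k$ and $\kappa_l\in\mathcal C$.

*Step 4: conclusion.* Expand this identity in $k_0((\vartheta^{-1}))$, where $(\alpha\vartheta^j)'=(\alpha'+jp\alpha)\vartheta^j$. A logarithmic derivative contains no positive power of $\vartheta$. The coefficient $v_1\in k_0$ of $\vartheta$ in $v$ therefore satisfies $v_1'+pv_1=f$.

By Step 1, $v_1\in\mathcal R$. So there is a nontrivial relation $\sum_ia_iv_1(\cdot,p_i)=0$ with distinct numbers $p_i$. Applying $\prod_l(\partial_\xi+p_l)$ gives
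$$\sum_ia_i\prod_{l\ne i}(\partial_\xi+p_l)f=0 .$$
This operator is nonzero, since its symbol does not vanish at $-p_i$ when $a_i\neq0$. The equation extends to the whole interval by analyticity. ∎

*Proof of Theorem 4.3.* Let $h=F-b$ be the definable representative, and put $u=\langle F\rangle$ and $m=m_H\varphi$.

*Step 1: $u$ is a piecewise exponential polynomial.* By (F1), finitely many points $0=\xi_0<\dots<\xi_N$ divide $\mathbb R_+$ into open intervals with the following property. Each interval $\Delta$ is the projection of an open cell in $\{\mu>0\}$ on which $h$ is analytic. On this cell (2.2) gives
$$\mu\partial_\xi h+h=u-b-\mu b',\qquad\text{hence}\qquad b'=-\partial_\mu(\mu\partial_\xi h+h).$$
So $b$ and $u$ are analytic on $\Delta$, and $b'$ is definable there. The function $y=\mu\partial_\xi F=\mu(\partial_\xi h+b')$ is definable and satisfies $\partial_\xi y+y/\mu=u'$. Lemma B.1, with $p=1/\mu$, and analyticity show that $u$ is an exponential polynomial on $\Delta$.

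*Step 2: $u$ is constant.* For large $\operatorname{Re}p$, the Laplace transform of $u$ is
$$\hat u(p)=\sum_{j=0}^NR_j(p)e^{-p\xi_j},$$
with rational functions $R_j$. This formula continues $\hat u$ meromorphically to $\mathbb C$. Transforming (2.2) gives $(1+p\mu)\hat F=\hat u+\mu F(0,\mu)$, and therefore
$$\Lambda(p)\hat u(p)=G(p):=\Big\langle\frac{\mu F(0,\mu)}{1+p\mu}\Big\rangle,\tag{B.1}$$
where
$$\Lambda(p)=1-\frac1{2p}\log\frac{1+p}{1-p}=-p^2\Big\langle\frac{\mu^2}{1-p^2\mu^2}\Big\rangle .$$
By continuation, (B.1) holds on $\Sigma=\mathbb C\setminus\{p\in\mathbb R:|p|\ge1\}$.

As $p\to\infty$ along the ray $\arg p=3\pi/4$, dominated convergence gives $\Lambda\to1$ and $G\to0$. So $\hat u\to0$ on this ray. If some $R_j$ with $j\ge1$ were nonzero, the last such term would dominate and grow exponentially. Hence $\hat u$ is rational and vanishes at infinity.

The last average in the formula for $\Lambda$ has nonzero imaginary part when $p^2\notin\mathbb R$, and it is positive when $p^2<1$. Thus $\Lambda$ has no zero in $\Sigma\setminus\{0\}$, and $\hat u$ has no pole there.

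Next let $p=p_0+i\eta$, with $p_0$ real, $|p_0|\ge1$ and $\eta\downarrow0$. The Cauchy–Schwarz inequality gives $|G(p)|=O(\eta^{-1/2})$. Also $|\operatorname{Im}\Lambda(p)|\to\pi/(2|p_0|)$ if $|p_0|>1$, and $|\Lambda(p)|\to\infty$ if $|p_0|=1$. So $|\hat u(p)|=O(\eta^{-1/2})$, and $p_0$ is not a pole.

The only possible pole is $0$, so $u$ is a polynomial. Since $u-m\in L^2(\mathbb R_+)$, we have $u\equiv m$.

*Step 3: $F$ is constant.* With $u\equiv m$, equation (2.2) gives $F=m$ for $\mu<0$ and $F=m+(\varphi-m)e^{-\xi/\mu}$ for $\mu>0$. Hence
$$\int_0^1(\varphi(\mu)-m)e^{-\xi/\mu}\,d\mu=0\qquad(\xi>0).$$
Injectivity of the Laplace transform in the variable $1/\mu$ gives $\varphi=m$. ∎

## Appendix C. Proofs of Theorem 4.1 and Corollary 4.2

**Lemma C.1.** *Let $f_n$ be continuous functions from one definable family on a compact box $X\subset\mathbb R^d$. On an open definable set of full measure, a subsequence converges locally uniformly, as maps into $[-\infty,\infty]$, to a continuous definable function.*

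*Proof.* Pass to a subsequence along which the graphs of $f_n/(1+|f_n|)$ have a Hausdorff limit $\mathcal G$. By (F2), $\mathcal G$ is definable and has dimension at most $d$.

Every fiber $\mathcal G_x$ is nonempty. It is also an interval: any two of its points are limits of values taken at points $x_n,x_n'\to x$, and the intermediate value theorem applies on the segments $[x_n,x_n']$. By the dimension bound, the definable set of $x$ with a nondegenerate fiber has empty interior. Its closure is null by (F1).

Off this closure, $\mathcal G$ is the graph of a function, and $x_n\to x$ implies that $f_n(x_n)/(1+|f_n(x_n)|)$ tends to its value at $x$. This gives continuity and locally uniform convergence. ∎

*Proof of Theorem 4.1(i).* Take a subsequence that realizes the upper limit of $\|T_n-T^w\|$, and apply Lemma A.2. By Lemma C.1 we may assume that $T_n\to\bar T$ almost everywhere. Then $T_n\to\bar T$ in $L^2(Q)$, and $\bar B=B(\bar T)$.

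We claim that $\varphi$ is independent of $\mu$. Let $F(t,\cdot,\cdot)=\mathcal M\varphi(t,0,\cdot)$. With $x=\min(\epsilon_n\xi/\sigma,1)$, define
$$h_n(t,\xi,\mu,\mu')=I_n(t,x,\mu)-I_n(t,x,\mu')=\epsilon_n\big(g_n(t,x,\mu)-g_n(t,x,\mu')\big).$$
In the coordinate $\xi/(1+\xi)\in[0,1]$, these are continuous functions on a compact box, and they belong to one definable family. Let $h$ be a limit given by Lemma C.1.

By Lemma A.2(a), $h_n$ converges to $F(t,\xi,\mu)-F(t,\xi,\mu')$ against all products of test functions $\chi(t)\psi(\xi,\mu,\mu')$. Taking nonnegative test functions shows that the definable sets $\{h=+\infty\}$ and $\{h=-\infty\}$ have empty interior, so they are null. Where $h$ is finite the convergence is locally uniform, so the two limits agree:
$$F(t,\xi,\mu)-F(t,\xi,\mu')=h(t,\xi,\mu,\mu')\quad\text{a.e.}$$
By Fubini's theorem, for almost every $(t,\mu')$ we can apply Theorem 4.3 with $b=F(t,\cdot,\mu')$. This proves the claim at $x=0$. The same argument applies at $x=1$.

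It follows that $m_H\varphi=\varphi$. Lower semicontinuity and orthogonality give
$$\liminf L_b^{\epsilon_n}\ge\lambda_1\|\varphi-I_B\|_w^2=\ell_w+\lambda_1\|\varphi-m_wI_B\|_w^2 .$$
Therefore
$$\ell-\ell_w\ge\liminf L^{\epsilon_n}_{\rm in}+\lambda_1\|\varphi-m_wI_B\|_w^2\ge0 .$$
By Lemma A.2(b) and (c), Lemma A.1 applies to $\bar T$ and $T^w$ and gives $\|\bar T-T^w\|^2\le C(\ell-\ell_w)$. ∎

The upper bounds use a standard emulation by finite differences; compare [27].

**Lemma C.2.** *Suppose a function is computed by $S$ affine operations, products and exponentials, with at most $M$ numbers stored at any time. On each compact set it is a $C^1$ limit of tanh networks with $O(MS)$ neurons.*

*Proof.* The following limits hold in $C^1_{\rm loc}$:
$$X=\lim_{h\to0}\frac{\tanh hX}h,\qquad e^X=\lim_{R\to\infty}\frac{e^R}2\Big(1+\tanh\frac{X-R}2\Big),$$
$$X^2=\lim_{h\to0}\frac{\tanh(1+hX)-2\tanh1+\tanh(1-hX)}{h^2\tanh''(1)} .$$
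Products follow by polarization. Use one hidden layer for each operation, and carry the stored numbers through it by the first formula. ∎

*Proof of Theorem 4.1(ii).* Let $\hat T$ be a smooth solution of (2.3), as in Appendix A, with data $(\hat\beta,\hat T_0)$ close to $(m_wI_B,T_0)$ in $L^2$. For the triple
$$\big(B(\hat T),\ -\mu\partial_xB(\hat T)/\sigma,\ \hat T\big)\tag{C.1}$$
we have $r_1=r_4=0$, $r_2=O(\epsilon)$ and $r_3=O(\epsilon^2)$. Its loss $L^\epsilon$ therefore has a limit, which can be made as close to $\ell_w$ as we wish.

To fit the labels, choose smooth cutoffs $0\le\zeta_j\le1$ with disjoint supports and $\zeta_j(t_j,x_j)=1$. Give them a fixed width in $t$ and width $h$ in $x$. Replace the third component of (C.1) by
$$\hat T+\sum_j\zeta_j(T_j^*-\hat T),$$
which has values in $[T_-,T_+]$ and matches all labels. The loss contains neither $\partial_xT$ nor the wall values of $T$. Each residual therefore changes by $O(\sqrt h)$ in $L^2$, uniformly in $\epsilon$ and in the labels.

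Fix a small $h$. The triple is affine in the labels, so it can be approximated in $C^1$ to any given accuracy by polynomials of degree independent of the labels. On bounded sets of $C^1$, the loss $L_{\rm MD}^\epsilon$ is Lipschitz uniformly in $\epsilon\le1$. Lemma C.2 now gives networks of bounded size. They satisfy Assumption 4.1 because $T_{\min}<T_-$ and $T_+<T_{\max}$. ∎

*Proof of Corollary 4.2.* Given $\delta>0$, Theorem 4.1(ii) and $L^\epsilon\le L^\epsilon_{\rm MD}$ yield $\limsup_{\epsilon\to0}L^\epsilon(U_{P,\epsilon})\le\ell_w+\delta$ for all large $P$. By Theorem 4.1(i),
$$\limsup_{\epsilon\to0}\|T_{P,\epsilon}-T^w\|^2\le C\delta .$$
Proposition 2.1 now gives the first two assertions. The functionals $m_w$ and $m_H$ fix constants, and the allowed data include all small bounded perturbations of a constant. Thus they agree on all data exactly when their normalized weights agree almost everywhere. ∎

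## Appendix D. Proof of Theorem 4.4

### D.1. The upper bound for tanh networks

*Exact layers.* Put $\Lambda_0(\nu)=1-\nu\operatorname{artanh}\nu$. For a function $A$ on $(0,1)$, extended by zero, define
$$\mathcal TA(\mu)=\Lambda_0(\mu)A(\mu)+\frac12\,\mathrm{p.v.}\!\int_0^1\frac{\nu A(\nu)}{\nu-\mu}\,d\nu,\qquad f_A(\xi,\cdot)=\mathcal T\big[A(\nu)e^{-\xi/\nu}\big].$$
The function $f_A$ is a superposition of Case's modes. It solves the equation in (2.2) and satisfies $\langle\mu f_A\rangle=0$.

Case's half-range expansion [28] represents each polynomial $\varphi$ on $(0,1)$ as $m_H\varphi+\mathcal TA$. Here $A$ is a polynomial divided by $H(\nu)(\Lambda_0(\nu)^2+\pi^2\nu^2/4)$, so $(1+|\Lambda_0|)A$ is bounded.

Call $A$ *regular* if $A\in C_c^\infty(0,1)$ and $\|A^{(j)}\|_\infty\le C^{j+1}(j!)^2$ for some $C$ and all $j$. Regular functions are dense in $L^2((1+\Lambda_0^2)d\nu)$, and the Hilbert transform is bounded on $L^2$. Hence, on each wall, $I_B-m_HI_B$ can be approximated in $L^2$ by a finite sum
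$$\sum_i\chi_i(t)\,\mathcal TA_i(\mu)\tag{D.1}$$
with polynomials $\chi_i$ and regular $A_i$.

*Approximation of one layer.* Let $A$ be regular, with support in $(\nu_0,1)$ for some $\nu_0>0$. Put $q(\nu)=1-\nu_0/\nu$ and $\pi_k(s)=e^{-s}s^k/k!$. Then
$$f_A(\xi,\mu)=\sum_{k\ge0}\pi_k(\xi/\nu_0)f_k(\mu),\qquad f_k=\mathcal T[Aq^k].$$
On a complex neighborhood of the support of $A$ we have $|q|\le q_0<1$. The Hilbert transform commutes with derivatives, so Cauchy's estimates and Sobolev's inequality give
$$\|f_k^{(j)}\|_{L^\infty(-1,1)}\le C^{j+1}(j!)^2q_0^k .$$
In particular, $f_A$ decays exponentially in $\xi$, uniformly in $\mu$.

Jackson's theorem, with $j$ a small multiple of $\sqrt d$, approximates $f_k$ by a polynomial of degree $d$ with uniform error $O(q_0^ke^{-c_1\sqrt d})$. We have $|\pi_k|,|\pi_k'|\le1$ on $\mathbb R_+$. So we can truncate at $k=O(\log(1/\epsilon))$ and take $d=O(\log^2(1/\epsilon))$ to obtain $\tilde f_A$ with
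$$|\tilde f_A-f_A|+|\partial_\xi(\tilde f_A-f_A)|\le\epsilon^3\quad\text{on }\mathbb R_+\times[-1,1].\tag{D.2}$$
The function $\tilde f_A$ is $e^{-\xi/\nu_0}$ times a polynomial in $(\xi,\mu)$ with $O(\log^3(1/\epsilon))$ coefficients.

*Assembly.* Start from a fixed polynomial $C^1$ approximation of (C.1), now with data close to $(m_HI_B,T_0)$. Its temperature is close to $T^H$ by Lemma A.1. For each term $\chi\,\mathcal TA$ of (D.1) at $x=0$, put $f=f_A(\sigma x/\epsilon,\mu)$. Add $\chi\langle f\rangle$ to $\rho$ and $\chi f^\circ/\epsilon$ to $g$. Add the reflected terms at $x=1$.

By (2.2), such a term changes $r_1,r_2,r_3,r_4$ and $I(0)$ by
$$\chi'\langle f\rangle/c,\qquad\epsilon\chi'f^\circ/c,\qquad-2\sigma\chi\langle f\rangle,\qquad0,\qquad\chi(0)f,$$
respectively. Each change is $O(\sqrt\epsilon)$ in $L^2$. The term adds $\chi\,\mathcal TA$ to the inflow trace at its own wall, and an exponentially small amount at the other wall. If the fixed approximations are accurate enough, the loss is therefore below $\delta/2$ for small $\epsilon$.

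By (D.2), replacing each $f_A$ by $\tilde f_A$ changes every residual by $O(\epsilon)$. Horner's rule evaluates the resulting triple with $O(\log^3(1/\epsilon))$ operations and bounded storage. Lemma C.2 completes the proof. ∎

### D.2. The lower bound for ReLU networks

Along any line the network has at most $N=\prod_l(m_{n,l}+1)$ affine pieces, because each neuron adds at most one breakpoint to each piece of the preceding layer; compare [29]. We may assume that the loss is bounded, and we apply Lemma A.2. As in Appendix C, it suffices to show that $F(t,\cdot,\cdot)=\mathcal M\varphi(t,0,\cdot)$ is constant for almost every $t$.

Fix an interval $\tau'\Subset\tau$ and $R>0$. Convolve $I$ in time with an even mollifier supported in $[-\sqrt\epsilon,\sqrt\epsilon]$. Let $\tilde I(t,\xi,\mu)$ be the result in the layer variable $\xi=\sigma x/\epsilon$.

Apply (A.5)–(A.9) with $\chi$ equal to the translates of the mollifier, and integrate over $t\in\tau'$. Now $\|s_2\|\lesssim1$ and $\|s_1\|\lesssim\epsilon^{-1/2}$. By (A.6), $\tilde I^\circ$ is bounded in $L^2$ in the layer variables, and $\Pi(\cdot,0)$ is bounded in $L^2(\tau')$. By (A.8),
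$$\|\Pi(\cdot,\epsilon\xi/\sigma)\|_{L^2(\tau')}\lesssim1+\sqrt\xi .$$
So (A.9) shows that $e^{-\xi/2}\langle\tilde I\rangle$ is bounded in $L^2(\tau'\times(0,\sigma/\epsilon))$.

Integrate (A.5) along characteristics. In $L^2$ of $\tau'\times(0,R)\times(-\frac34,-\frac14)$ we get
$$\tilde I=\Psi+O(\sqrt\epsilon),\qquad\Psi=\int_\xi^{\sigma/\epsilon}\frac{e^{-(\xi'-\xi)/|\mu|}}{|\mu|}\langle\tilde I\rangle(t,\xi')\,d\xi' .$$
The second $\mu$-derivative of the kernel is $O(e^{-(\xi'-\xi)})$, so $\partial_\mu^2\Psi$ is bounded in the same space. With $\eta=\epsilon^{1/4}$, the difference quotient
$$d_\epsilon=\frac{\tilde I(\mu+\eta)-2\tilde I(\mu)+\tilde I(\mu-\eta)}{\eta^2}$$
is therefore bounded in $L^2(X)$, where $X=\tau'\times(0,R)\times(-\frac23,-\frac13)$.

Only the ReLU network contributes to $d_\epsilon$. Suppose that, at a given point, it is affine in the angle on $[\mu-\eta,\mu+\eta]$ and affine in time on $[t-\sqrt\epsilon,t+\sqrt\epsilon]$ at the three directions $\mu,\mu\pm\eta$. Then $d_\epsilon=0$ at that point, because the mollifier is even. These conditions fail only on a set of measure $O(N(\eta+\sqrt\epsilon))=o(1)$. Hence $d_\epsilon\to0$ in $L^1(X)$.

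Mollification changes a fixed test function $\chi(t)$ by $O(\epsilon)$, while $I$ has norm $O(\epsilon^{-1/2})$ in the layer variables. So Lemma A.2(a) also holds for $\tilde I$, and $\partial_\mu^2F=0$ on $X$.

Since $\tau'$ and $R$ are arbitrary, for almost every $t$ we have $F=\alpha(\xi)+\mu\beta(\xi)$ for all $\xi>0$ and $\mu\in(-\frac23,-\frac13)$. Substitution into (2.2) gives $\beta'=0$, $\alpha'=-\beta$ and $\langle F\rangle=\alpha$. Thus $\langle F\rangle$ is affine. It differs from a constant by an $L^2$ function, so it is constant. Step 3 in the proof of Theorem 4.3 shows that $F$ is constant.

The bound on the number $P$ of neurons follows from $N\le2^P$. ∎
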